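\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}

\title{\bf The exact range of the variation comparison inequality for Gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $Z$ be a standard normal random variable, $\kappa>0$ and $\kappa_0=\frac12\sqrt{11-\sqrt{97}}\approx0.5365$. We show that the inequality $P\{|X-E[X]|\le\kappa\sqrt{{\rm Var}(X)}\}\ge P\{|Z|\le\kappa\}$ holds for every finite sum $X$ of independent Gamma random variables if and only if $\kappa_0\le\kappa\le\sqrt3$. In this range it holds strictly for every non-degenerate generalized Gamma convolution with finite variance. For linear combinations of independent Gamma random variables with coefficients of both signs, we prove it for $\kappa_0\le\kappa\le1$. The case of one Gamma random variable and $\kappa=1$ is a theorem of Sun, Hu and Sun.
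\end{abstract}

\section{Introduction}

The normal table is often used to estimate the probability that a random variable $X$ falls within $\kappa$ standard deviations of its mean. The estimate is on the safe side when
\begin{equation}\label{main}
P\{|X-E[X]|\le\kappa\sqrt{{\rm Var}(X)}\}\ge P\{|Z|\le\kappa\}.
\end{equation}
Here and below, $Z$ is a standard normal random variable, and $\varphi$ denotes its density.

Sun, Hu and Sun \cite[Theorem 1.2]{SHS1} proved that (\ref{main}) holds strictly for $\kappa=1$ and every Gamma random variable. They also observed that it can fail for $\kappa=0.5$ and for $\kappa=2$. For $\kappa=1$, they later treated the Laplace, Gumbel, logistic, Pareto, infinitely divisible Weibull, log-normal, Student and inverse Gaussian distributions \cite{SHS2}, and the $F$-distribution with at most four numerator degrees of freedom \cite{SHS3}. Infinite divisibility alone is not sufficient, as the Poisson distribution shows; see \cite{SHS2} and Zhang, Hu and Sun \cite{ZHS}.

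These results deal with one parametric family at a time and with one value of $\kappa$. We consider all generalized Gamma convolutions, that is, all weak limits of finite sums of independent Gamma random variables with arbitrary shapes and scales. For this class we find every admissible $\kappa$. Put
$$
\kappa_0:=\frac12\sqrt{11-\sqrt{97}}\approx0.5365,
$$
the smallest positive root of $2\kappa^4-11\kappa^2+3$.

\begin{thm}\label{thm1}
{\rm(i)} Let $\kappa_0\le\kappa\le\sqrt3$. For every non-degenerate generalized Gamma convolution $X$ with finite variance,
$$
P\{|X-E[X]|\le\kappa\sqrt{{\rm Var}(X)}\}>P\{|Z|\le\kappa\},
$$
and the infimum of the left side over all such $X$ equals the right side.

{\rm(ii)} If $0<\kappa<\kappa_0$, then (\ref{main}) fails for some Gamma random variable. If $\kappa>\sqrt3$, then it fails for some sum of two independent Gamma random variables.
\end{thm}

The admissible normal levels thus run from about $40.8\%$ to about $91.7\%$, and include $50\%$ and $90\%$. The class contains all $\chi^2$-sums with positive weights. It also contains the log-normal, Pareto, inverse Gaussian and $F$-distributions, and the Weibull distributions with shape at most one (see Bondesson \cite{Bo}). In particular, the inequality in \cite[Conjecture 1.1]{SHS3} holds throughout $[\kappa_0,\sqrt3]$.

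The threshold $\kappa_0$ persists when negative weights are allowed.

\begin{thm}\label{thm2}
Let $\kappa_0\le\kappa\le1$. Then (\ref{main}) holds for every real linear combination of independent Gamma random variables and, more generally, for every extended generalized Gamma convolution (\cite[Chapter 7]{Bo}) with finite variance.
\end{thm}

We prove these theorems by studying a distribution that minimizes the left side of (\ref{main}). Variations of a Gamma convolution are expressed through densities of the same variable plus independent exponential variables. We take this device from Bock et al. \cite{BDHP} and Sz\'ekely and Bakirov \cite{SB}, who worked with a fixed mean. Hallman \cite{Ha} used it with a fixed variance to compare tails beyond an implicitly defined threshold. Our main additional tool is a formula for the second variation, given in Section 2, which leaves a minimizer with at most two components. Section 3 reduces the theorems to three explicit inequalities, and Section 4 proves them.

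The upper endpoint $\sqrt3$ does depend on the positivity of the weights. A standardized Laplace random variable $X$ has $P\{|X|>\sqrt3\}=e^{-\sqrt6}\approx0.0863$, while $P\{|Z|>\sqrt3\}\approx0.08326$. We leave the following open.

\begin{que}
What is the largest $\kappa$ for which the conclusion of Theorem \ref{thm2} holds?
\end{que}

\section{The minimum value problem for Gamma convolutions}

Let $\cM$ be the set of non-zero finite measures $\rho$ on $[0,\infty)$, and write $|\rho|$ for the total mass. Define
$$
R_b(s):=\frac1{1-bs},\qquad k_a(s):=\int_0^1ts^2R_{ta}(s)\,dt,\qquad K_\rho(s):=\int k_a(s)\,\rho(da).
$$
Thus $k_0(s)=s^2/2$, and $a^2k_a(s)=-\ln(1-as)-as$. Let $X_\rho$ satisfy $E[e^{sX_\rho}]=e^{K_\rho(s)}$ for $s\in i\mathbb R$. It has mean $0$ and variance $|\rho|$. If $T_\alpha$ denotes a standardized Gamma random variable with shape $\alpha$, then in law
$$
X_{v\delta_0}=\sqrt v\,Z,\qquad X_{v\delta_a}=\sqrt v\,T_{v/a^2}\quad(a>0).
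$$
By Thorin's representation \cite[Section 3.1]{Bo}, every $X$ in Theorem \ref{thm1}(i) satisfies $X-E[X]=X_\rho$ in law for some $\rho\in\cM$ with $\rho\{0\}=0$.

The variable $X_\rho$ has Gaussian variance $\rho\{0\}$ and L\'evy density $y^{-1}\int_{(0,\infty)}a^{-2}e^{-y/a}\rho(da)$, $y>0$, so it is self-decomposable. Put
$$
\ell:=\int a^{-1}\rho(da)\in(0,\infty],
$$
with $\ell=\infty$ if $\rho\{0\}>0$. By \cite[Theorems 24.10, 27.13 and 53.1]{Sa}, $X_\rho$ has a unimodal density $p$, and the interior of its support is $(-\ell,\infty)$. Hence $p>0$ there.

Fix $\kappa>0$. For $\varepsilon\in\{0,1\}$, define
$$
\cP_\varepsilon(\sigma):=P\{X_\sigma\le\kappa\}-\varepsilon P\{X_\sigma<-\kappa\},\qquad\sigma\in\cM.
$$
If $N$ is continuous, then $\cP_\varepsilon(\sigma)-N(|\sigma|)$ attains its minimum when $|\sigma|$ is restricted to a compact subset of $(0,\infty)$. Indeed, take a minimizing sequence which converges weakly on $[0,\infty]$, with masses tending to $v$. Since $k_a(s)\to0$ as $a\to\infty$, the random variables converge in law to $0$ or to some $X_\rho$ with $|\rho|\le v$, and the probabilities converge. In the first case any measure of mass $v$ is optimal. In the second we dilate $X_\rho$ to variance $v$, which does not increase $\cP_\varepsilon$.

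We call $\rho$ an \emph{$\varepsilon$-minimizer} if it minimizes $\cP_\varepsilon$ among measures of the same mass and, when $\varepsilon=1$, also satisfies $\ell>\kappa$.

\subsection{An inversion formula}

Fix $\rho\in\cM$ and write $K=K_\rho$. If $\pi/3\le|\arg s|\le\pi/2$ and $b\ge0$, then $|R_b(s)|\le2$ and $\Rea s^2\le-|s|\Rea s$. Consequently,
$$
\Rea(s^2R_b)=\frac{\Rea s^2-b|s|^2\Rea s}{|1-bs|^2}\le-\frac{|s|\Rea s}{1+b|s|}.
$$
It follows that $\Rea k_a(s)\le0$ and
\begin{equation}\label{decay}
\Rea K(s)\le-\ell_{|s|}\Rea s,\qquad\text{where }\ \ell_y:=\int\!\!\int_0^1\frac{ty\,dt}{1+tay}\,\rho(da)\uparrow\ell\ \text{ as }y\uparrow\infty.
\end{equation}
For $x>-\ell$, Jordan's lemma therefore lets us rotate the path in the Gil-Pelaez inversion formula. With $\omega=e^{i\pi/3}$, we obtain
\begin{equation}\label{inv}
P\{X_\rho\le x\}=\frac23-\frac1\pi\int_0^\infty\operatorname{Im}e^{K(y\omega)-xy\omega}\,\frac{dy}y.
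\end{equation}

Let $W$ be an independent exponential random variable with mean one. Denote by $p_b$ the density of $X_\rho+bW$, so that $p=p_b+bp_b'$. Formula (\ref{inv}) holds for $X_\rho+bW$ with $R_be^K$ in place of $e^K$. Let $\mathcal C$ be the broken line from $\infty\bar\omega$ through $0$ to $\infty\omega$, and set
$$
I_x[f]:=\frac1{2\pi i}\int_{\mathcal C}f(s)e^{K(s)-xs}\,ds,\qquad x>-\ell.
$$
All functions $f$ used below have polynomial growth, so the integrands decay exponentially. Thus $p_b$ is smooth on $(-\ell,\infty)$, and $p_b^{(j)}(x)=I_x[(-s)^jR_b]$. Integration by parts gives
\begin{equation}\label{parts}
I_x[f'+K'f]=xI_x[f],\qquad\text{where }\ K'(s)=\int sR_a(s)\,\rho(da).
\end{equation}
For $f=1$ this is the usual Stein identity for an infinitely divisible law:
\begin{equation}\label{stein}
xp(x)=-\int p_a'(x)\,\rho(da).
\end{equation}

Assume that $\ell>\kappa$ if $\varepsilon=1$. Terms with a factor $\varepsilon$ are omitted when $\varepsilon=0$. Define
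$$
S[f]:=\varepsilon I_{-\kappa}[f]-I_\kappa[f],\qquad r(b):=S[sR_b]=p_b'(\kappa)-\varepsilon p_b'(-\kappa).
$$
By dominated convergence, $r$ is smooth on $[0,\infty)$, analytic on $(0,\infty)$, and tends to $0$ at infinity.

Let $\nu$ be a finite signed measure with $\nu\ge-C\rho$ for some constant $C$. Then $\Rea K_{\rho+t\nu}\le(1-Ct)\Rea K$ on $\mathcal C$ for small $t\ge0$. By (\ref{decay}) we may differentiate (\ref{inv}) under the integral sign, and we get
\begin{equation}\label{taylor}
\cP_\varepsilon(\rho+t\nu)=\cP_\varepsilon(\rho)+tS[K_\nu/s]+\frac{t^2}2S[K_\nu^2/s]+o(t^2),\qquad t\downarrow0.
\end{equation}

\subsection{The first and second variations}

Using (\ref{stein}), define
$$
\mu:=\frac1{|\rho|}\int r\,d\rho=-\frac{\kappa[p(\kappa)+\varepsilon p(-\kappa)]}{|\rho|}<0,\qquad h:=r-\mu,\qquad H(b):=\int_0^bc\,h(c)\,dc.
$$

\begin{lem}\label{first}
Let $\rho$ be an $\varepsilon$-minimizer. Then $H\ge0$, $h(0)\ge0$, and $H=h=0$ on the support of $\rho$. The positive zeros of $H$ are isolated. Each support point $a>0$ is an atom and satisfies $h'(a)\ge0$.
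\end{lem}

\noindent{\bf Proof.} Put $q(b):=S[k_b/s]=\int_0^1t\,r(tb)\,dt$ and $\bar q:=\int q\,d\rho/|\rho|$. Taking $\nu=|\rho|\delta_b-\rho$ in (\ref{taylor}) shows that $q\ge\bar q$. Hence $q=\bar q$ on the support. Since
$$
\int_0^bc\,[r(c)-2\bar q]\,dc=b^2[q(b)-\bar q]\ge0,\qquad r(0)=2q(0),
$$
we get $r=2\bar q$ on the support. So $2\bar q=\mu$ and $H(b)=b^2[q(b)-\bar q]$. Finally, $H$ is analytic on $(0,\infty)$, and it is not constant because $h(b)\to-\mu>0$ as $b\to\infty$. All the assertions follow. \hfill$\Box$

\begin{lem}\label{second}
Let $\rho$ be an $\varepsilon$-minimizer.

{\rm(i)} It has at most two positive atoms, and at most one if $h(0)=0$.

{\rm(ii)} Suppose that, for some real $\lambda$, it minimizes $\cP_\varepsilon(\sigma)+\lambda|\sigma|$ among all $\sigma$ with $|\sigma|$ close to $|\rho|$. Then $\rho$ is a point mass.
\end{lem}

\noindent{\bf Proof.} The identity $bcs^2R_bR_c=1+(cR_b-bR_c)/(b-c)$ gives
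\begin{equation}\label{pf}
bc\,S[s^3R_bR_c]=h(0)+\frac{ch(b)-bh(c)}{b-c},
\end{equation}
understood as a limit when $b=c$. Take positive atoms $a_1<\dots<a_n$ of $\rho$, and let $\nu=\sum\nu_i\delta_{a_i}$. Then
$$
K_\nu=\int d(b)\,bs^2R_b\,db,\qquad\text{where }\ d:=\sum_i\nu_ia_i^{-2}\,1_{(0,a_i)}.
$$
By (\ref{pf}) and symmetry in $b$ and $c$,
$$
Q:=S[K_\nu^2/s]=h(0)\Big(\int d(b)\,db\Big)^2+2\int d(b)H'(b)\Xi(b)\,db,
$$
where
$$
\Xi(b):=\frac1b\,{\rm p.v.}\!\int\frac{c\,d(c)}{b-c}\,dc=\sum_i\frac{\nu_i}{a_i^2}\Big(\ln\frac{|b|}{|b-a_i|}-\frac{a_i}b\Big).
$$
We integrate by parts between consecutive points of $\{0,a_1,\dots,a_n\}$. There are no boundary terms, because $H$ vanishes at least to second order at these points. Thus
\begin{equation}\label{hess}
Q=h(0)\Big(\sum_i\frac{\nu_i}{a_i}\Big)^2-2\int\frac{H(b)}{b^2}\,d(b)\sum_i\frac{\nu_i}{a_i-b}\,db.
\end{equation}

For $(n,j)\in\{(1,0),(2,0),(2,1),(3,1)\}$, choose the $\nu_i$ so that
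$$
\sum_i\frac{\nu_i}{a_i-b}=\frac{b^j}{\prod_i(a_i-b)}.
$$
We claim that $d$ has the same sign as this rational function on $(0,a_n)$. On the first interval, $d$ equals the derivative of the function at $0$, which is positive. On the last interval, $d$ has the sign of $\nu_n$, namely $(-1)^{n-1}$. If $j=1$, then $\int d(b)\,db=\sum\nu_i/a_i=0$, which makes $d$ negative on the middle interval when $n=3$. This proves the claim. Hence $Q<0$ whenever $j=1$ or $h(0)=0$.

We can apply (\ref{taylor}) to both $\nu$ and $-\nu$. The choices $(3,1)$ and $(2,0)$ have $\sum\nu_i=0$, and they prove (i). In (ii) the mass may vary. The choice $(2,1)$ then excludes two positive atoms, and $(1,0)$ excludes a positive atom together with an atom at $0$. \hfill$\Box$

\section{Variation comparison between Gamma convolutions and the normal distribution}

Theorem \ref{thm1}(i) follows from the next result and the fact that $T_\alpha\to Z$ in law as $\alpha\to\infty$.

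\begin{thm}\label{thm3}
If $\kappa_0\le\kappa\le\sqrt3$, $\rho\in\cM$, $|\rho|=1$ and $\rho\ne\delta_0$, then $P\{|X_\rho|\le\kappa\}>P\{|Z|\le\kappa\}$.
\end{thm}

\subsection{Case $\kappa=\sqrt3$}

Throughout this subsection, $\kappa=\sqrt3$ and all measures have mass one. Let $\rho$ be an $\varepsilon$-minimizer, and let $b\ge0$ satisfy $h(b)=0$. Apply (\ref{parts}) to $f=sR_b$, for which $f'=1+2bsR_b+b^2s^2R_b^2$. We have $S[s^2R_b^2]=h'(b)$, while $S[s^2R_aR_b]=[h(a)-h(b)]/(a-b)=0$ for each atom $a\ne b$. Therefore
$$
\varepsilon p(-\kappa)-p(\kappa)+2b\mu+(b^2+\rho\{b\})h'(b)=\kappa[\mu+2\varepsilon p_b'(-\kappa)].
$$
Substituting the value of $\mu$, we get
\begin{equation}\label{cross}
\tfrac12(b^2+\rho\{b\})h'(b)=(\kappa b-1)p(\kappa)+\varepsilon[(\kappa b-2)p(-\kappa)+\kappa p_b'(-\kappa)].
\end{equation}

\begin{lem}\label{tail}
For every $\rho\in\cM$ with $|\rho|=1$, we have $P\{X_\rho>\sqrt3\}<0.071$.
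\end{lem}

\noindent{\bf Proof.} It suffices to consider a $0$-minimizer. An atom at $0$ would give $h(0)=0$ and, by (\ref{cross}), $h'(0)<0$. This contradicts $H\ge0$. Every positive atom satisfies $\kappa a\ge1$, by (\ref{cross}) and $h'(a)\ge0$. Between two atoms, $H$ would have a maximum point $b>1/\kappa$, with $h(b)=0$ and $h'(b)\le0$. This also contradicts (\ref{cross}). So $X_\rho=T_\alpha$ in law with $\alpha\le3$, and the lemma reduces to
\begin{equation}\label{R1}
P\{T_\alpha>\sqrt3\}<0.071,\qquad0<\alpha\le3.
\end{equation}
We prove (\ref{R1}) in Section 4. \hfill$\Box$

\medskip
Now let $\rho$ minimize $\cP_1$, and suppose that $\rho\ne\delta_0$. We will show that
\begin{equation}\label{goal}
P\{|X_\rho|>\kappa\}<0.083.
\end{equation}
Since $P\{|Z|>\kappa\}>0.083$, this is a contradiction. So $\delta_0$ is the only minimizer, which is Theorem \ref{thm3} for $\kappa=\sqrt3$. If $\ell\le\kappa$, then (\ref{goal}) follows from Lemma \ref{tail}. We may thus assume that $\ell>\kappa$, so that $\rho$ is a $1$-minimizer.

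\medskip
\noindent{\bf Step 1: the form of $\rho$.} We claim that $h(0)=0$. If $\rho\{0\}>0$, this is in Lemma \ref{first}. Otherwise, apply (\ref{parts}) twice, starting from $f=s$. Using $K''=\int R_a^2\,\rho(da)$, $S[sR_a^2]=r(a)+ar'(a)$ and (\ref{pf}), we obtain
$$
3r(0)=S[2K'+sK''+s(K')^2]=3\mu+\ell^2h(0)+\sum_a\Big(a\rho\{a\}+\frac{\rho\{a\}^2}a\Big)h'(a),
$$
where the sum is over the atoms. Hence $(\ell^2-3)h(0)\le0$, which proves the claim. By Lemma \ref{second}(i),
$$
\rho=\rho_0\delta_0+\rho_1\delta_a,\qquad a>0,\quad\rho_0\ge0,\quad\rho_1>0,\quad\rho_0+\rho_1=1.
$$

\noindent{\bf Step 2: the shape of $p$.} By (\ref{stein}) and $p=p_a+ap_a'$, on $(-\ell,\infty)$ we have
\begin{equation}\label{ode}
\rho_0p'+xp=-\rho_1p_a',\qquad p'+xp=a\rho_1p_a'',\qquad a\rho_0p_a''+p_a'=-xp.
\end{equation}
Eliminating $p_a$ gives $a\rho_0p''+(1+ax)p'+(x+a)p=0$. Put $g:=p'/p$ and $G_\lambda(x):=g(x)+\lambda x$. Then
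\begin{equation}\label{ric}
a\rho_0G_\lambda'+[1+ax+a\rho_0(g-\lambda x)]G_\lambda=a(1-\rho_0\lambda)(\lambda x^2-1)+(\lambda-1)x.
\end{equation}
We need the following facts.
\begin{itemize}
\item[(A)] Let $\lambda>0$, $\rho_0\lambda<1$ and $G_\lambda(x_0)=0$. Then $G_\lambda<0$ between $0$ and $x_0$, and $G_\lambda>0$ on the other side of $x_0$.
\item[(B)] $G_1(-\kappa)>0$, $G_1\le0$ on $[0,1]$, $g(\kappa)<0$, and $\rho_0g(-\kappa)<\kappa$.
\end{itemize}
In (A), the right side of (\ref{ric}) is a convex quadratic with roots $y_1<0<y_2$. For $\lambda=1$ the roots are $\pm1$. For $\lambda=0$ the right side is $-a-x$. If $\rho_0=0$, then $G_\lambda$ has the sign of the right side, and both facts follow.

Let $\rho_0>0$. By (\ref{ode}), $e^{x/(a\rho_0)}p_a'(x)$ is strictly increasing on $(-\infty,0]$. Since $p_a'$ is bounded, $p_a'>0$ there. Thus $\rho_0g(x)<-x$ for $x\le0$, and in particular $G_\lambda(0)<0$. Next, $X_\rho$ is the sum of $\sqrt{\rho_0}Z$ and an independent variable bounded below by $-\rho_1/a$. Differentiating the convolution gives $\rho_0g(x)\ge-x-\rho_1/a$. So $G_\lambda>0$ near $-\infty$ when $\rho_0\lambda<1$.

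By (\ref{ric}), the product of $G_\lambda$ and a positive integrating factor is strictly increasing before $y_1$, strictly decreasing on $[y_1,y_2]$, and strictly increasing afterwards. It is therefore positive on $(-\infty,y_1]$ and negative on $[0,y_2]$. This gives (A) and the assertions about $G_1$. For $\lambda=0$ the product decreases on $[0,\infty)$, which gives $g(\kappa)<0$.

\medskip
\noindent{\bf Step 3: an upper bound for $p(\kappa)/p(-\kappa)$.} Set
$$
c:=\frac{G_1(-\kappa)}\kappa>0,\qquad\tau:=\frac{p(\kappa)}{p(-\kappa)},\qquad Y(x):=\frac{p(x)}{p(-\kappa)}\,e^{(x^2-3)/2}.
$$
Then $Y'=G_1Y$, $Y(-\kappa)=1$ and $Y(\kappa)=\tau$. The equation $h(0)=0$ says that $G_1(\kappa)=c\kappa/\tau$. Hence $G_{1+c}(-\kappa)=0$ and $G_{1-c/\tau}(\kappa)=0$. By (B), fact (A) applies to both functions. The first gives
\begin{equation}\label{left}
Y(x)\le e^{c(3-x^2)/2}\ \ (x\le0),\qquad Y'(x)\le c|x|e^{c(3-x^2)/2}\ \ (-\kappa\le x\le0).
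\end{equation}
By (A) with $\lambda=1$, once $G_1$ is positive at some $x>0$, the function $Y$ increases on $[x,\infty)$. So the second gives
\begin{equation}\label{right}
Y'(x)\le cx\ \ (0\le x\le\kappa),\qquad Y'(x)\ge cx\ \ (x\ge\kappa).
\end{equation}

By (\ref{ode}), $\int_{-\kappa}^\kappa e^{-x^2/2}Y'\,dx$ is a positive multiple of $r(a)=\mu<0$. Therefore
$$
\tau-1<\int_{-\kappa}^\kappa(1-e^{-x^2/2})Y'(x)\,dx.
$$
We use (\ref{left}) on $[-\kappa,0]$, $Y'\le0$ on $[0,1]$, and (\ref{right}) on $[1,\kappa]$. If $c\le1$, the substitution $z=x^2/2$ yields
\begin{equation}\label{upper}
\begin{split}
\tau-1&<c\int_0^{3/2}(1-e^{-z})e^{3/2-z}\,dz+c\int_{1/2}^{3/2}(1-e^{-z})\,dz\\
&=c\big(\cosh\tfrac32-e^{-1/2}+e^{-3/2}\big)<1.97c.
\end{split}
\end{equation}

\noindent{\bf Step 4: a lower bound, and the conclusion.} Let $b\in(0,a)$ maximize $H$ on $[0,a]$, and put $B:=\kappa b$. Then $h(b)=0$ and $h'(b)\le0$. By (\ref{left}) and $bp_b'(-\kappa)=p(-\kappa)-E[p(-\kappa-bW)]$,
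$$
\frac{\kappa p_b'(-\kappa)}{p(-\kappa)}\ge\Psi(c,B):=\frac3B\Big(1-E\big[e^{-(1+c)(BW+B^2W^2/6)}\big]\Big).
$$
So (\ref{cross}) gives $\tau(1-B)\ge\Psi(c,B)+B-2$. In Section 4 we prove that
\begin{equation}\label{R2}
\Psi(c,B)+B-2>(1+2\min\{c,1\})\max\{1-B,0\},\qquad c\ge0,\ B>0.
\end{equation}
It follows that $B<1$ and $\tau>1+2\min\{c,1\}$. In view of (\ref{upper}), we must have $c>1$ and $\tau>3$.

Now (\ref{right}) gives $Y(x)\ge3+\kappa(x-\kappa)=\kappa x$ for $x\ge\kappa$. Hence $P\{X_\rho>\kappa\}\ge\kappa p(-\kappa)$. On the other hand, (\ref{left}) gives
$$
P\{X_\rho<-\kappa\}\le p(-\kappa)\int_0^\infty e^{-2\kappa y}\,dy=\frac{p(-\kappa)}{2\kappa}\le\frac16P\{X_\rho>\kappa\}.
$$
By Lemma \ref{tail}, $P\{|X_\rho|>\kappa\}<\frac76\cdot0.071<0.083$. This proves (\ref{goal}).

\subsection{Case $\kappa_0\le\kappa<\sqrt3$}

We now fix the interval $[-1,1]$ and let the variance $v=\kappa^{-2}$ vary. Accordingly, $\cP_\varepsilon$ is taken here with threshold $1$. Put
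$$
M(v):=P\{\sqrt v\,|Z|\le1\},\qquad v_0:=\kappa_0^{-2}.
$$
Since $M'(v)=-v^{-3/2}\varphi(v^{-1/2})$, the function $M$ is convex on $[1/3,\infty)$. Define
$$
N(v):=\begin{cases}M(v),&1/3\le v\le v_0,\\ M(v_0)+M'(v_0)(v-v_0),&v>v_0.\end{cases}
$$
Then $N$ is convex and differentiable, and $N\le M$. Using Section 3.1, we prove in Section 4 that
\begin{equation}\label{R3}
P\{\sqrt v\,|T_\alpha|\le1\}>N(v),\qquad\alpha>0,\ v\ge1/3.
\end{equation}

Choose $v_1>v_0$ with $N(v_1)<0$, and minimize $D(\sigma):=\cP_1(\sigma)-N(|\sigma|)$ subject to $1/3\le|\sigma|\le v_1$. Suppose that Theorem \ref{thm3} fails. Then $D\le0$ at some non-normal law, while $D\ge0$ at all normal laws. So there is a minimizer $\rho$ with $X_\rho$ non-normal and $D(\rho)\le0$. Section 3.1 excludes $|\rho|=1/3$, and the choice of $v_1$ excludes $|\rho|=v_1$.

Take $\varepsilon=1$ if $\ell>1$, and $\varepsilon=0$ otherwise. Then $\cP_\varepsilon\ge\cP_1$, with equality at $\rho$. By the convexity of $N$, the measure $\rho$ minimizes $\cP_\varepsilon(\sigma)-N'(|\rho|)|\sigma|$ for $|\sigma|$ near $|\rho|$. Lemma \ref{second}(ii) shows that $X_\rho=\sqrt{|\rho|}\,T_\alpha$ in law for some $\alpha$. Then (\ref{R3}) gives $D(\rho)>0$, a contradiction. This proves Theorem \ref{thm3}.

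\subsection{Cases $\kappa<\kappa_0$ and $\kappa>\sqrt3$}

Let $p$ be the density of $T_\alpha$, and put $a:=\alpha^{-1/2}$ and $L:=p/\varphi$. Write
$$
\Gamma(\alpha)=\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha+\theta(\alpha)}.
$$
By Binet's formula, $\theta$ is convex and $0<\theta(\alpha)<1/(12\alpha)$, with $\theta(\alpha)=1/(12\alpha)+O(\alpha^{-3})$. We have $L(0)=e^{-\theta(\alpha)}$, and $(\ln L)'=a(x^2-1)/(1+ax)$ for $x>-1/a$. Let $F(x):=[L(x)+L(-x)]/2$. Then $P\{|T_\alpha|\le\kappa\}=2\int_0^\kappa F\varphi\,dx$, and for $0\le x<1/a$,
\begin{equation}\label{F}
F(x)=\exp\Big\{-\theta(\alpha)+\int_0^xatU'(t)\,dt\Big\}\cosh U(x),\qquad U(x):=\int_0^x\frac{a(1-t^2)}{1-a^2t^2}\,dt.
\end{equation}
As $\alpha\to\infty$, this gives $F=1+J/\alpha+O(\alpha^{-2})$ uniformly on $[0,1]$. Here $J$ is the Edgeworth polynomial
\begin{equation}\label{J}
J(x):=-\frac1{12}+x^2-\frac{7x^4}{12}+\frac{x^6}{18},\qquad2\int_0^\kappa J\varphi\,dx=\frac{\kappa\varphi(\kappa)}{18}(11\kappa^2-2\kappa^4-3).
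\end{equation}
The last expression is negative for $0<\kappa<\kappa_0$. So (\ref{main}) fails for $T_\alpha$ when $\alpha$ is large.

Next let $\kappa>\sqrt3$. In Section 2, take $\rho=\delta_0$ and $\varepsilon=1$. Then $r'(0)=\varphi''(-\kappa)-\varphi''(\kappa)=0$ and
$$
r''(0)=4\varphi'''(\kappa)=4\kappa(3-\kappa^2)\varphi(\kappa)<0.
$$
Hence $S[(k_a-k_0)/s]=\int_0^1t[r(ta)-r(0)]\,dt<0$ for small $a>0$. By (\ref{taylor}), inequality (\ref{main}) fails for the measure $(1-t)\delta_0+t\delta_a$ when $t>0$ is small. By continuity it also fails for $(1-t)\delta_b+t\delta_a$ when $b>0$ is small. This measure corresponds to a sum of two independent Gamma random variables, so Theorem \ref{thm1} is proved.

\subsection{Proof of Theorem \ref{thm2}}

After centering, the random variables in Theorem \ref{thm2} have the form $X_\sigma$, where $\sigma$ is now a finite measure on $\mathbb R$. Let $\tilde N:=N$ on $[1,\infty)$, and $\tilde N(v):=M(1)+\varphi(1)(1-v)$ on $[0,1]$. This function is convex and differentiable, with $\tilde N'<0$. For $T=T_\alpha$ and for $T=Z$, we have
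\begin{equation}\label{single}
P\{\sqrt v\,|T|\le1\}\ge\tilde N(v),\qquad v\ge0.
\end{equation}
For $v\ge1/3$, this follows from (\ref{R3}) and $\tilde N\le N\le M$. For $1/14\le v\le1/3$, the left side is at least $M(1/3)>0.91>\tilde N(1/14)$. For $v\le1/14$, Chebyshev's inequality bounds it below by $13/14>\tilde N(0)$.

Fix $\eta\in(0,1)$. With $Z$ independent of $X_\sigma$, minimize
$$
D_\eta(\sigma):=P\{|X_\sigma+\eta Z|\le1\}-\tilde N(|\sigma|)
$$
subject to $0\le|\sigma|\le v_1$. A minimizer $\rho$ exists by weak compactness on $[-\infty,\infty]$, since a loss of mass only decreases $-\tilde N(|\sigma|)$. Suppose that $D_\eta(\rho)<0$, so that $|\rho|<v_1$. We claim that $\rho$ has at most one support point.

Assume $\rho\ne0$. We repeat Section 2 with threshold $1$ and $\varepsilon=1$, with $K+\eta^2s^2/2$ in place of $K$, and with $\mathcal C$ the imaginary axis. The Gaussian factor ensures convergence, and $|R_b|\le1$ on $\mathcal C$ for all real $b$. As the mass is free, the first variation gives $q\ge\tilde N'(|\rho|)$, with equality on the support. So the proof of Lemma \ref{first} applies on both half-lines, with $\mu:=2\tilde N'(|\rho|)<0$.

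The proof of Lemma \ref{second}(ii) now excludes two support points in $[0,\infty)$ and, by reflection, two in $(-\infty,0]$. If there are atoms $a_1<0<a_2$, take $\nu=-a_1\delta_{a_1}+a_2\delta_{a_2}$. The derivation of (\ref{hess}) is unchanged, with $d=1/a_1$ on $(a_1,0)$ and $d=1/a_2$ on $(0,a_2)$. It gives
$$
Q=-2\int_{a_1}^{a_2}\frac{H(b)}{b^2}\cdot\frac{(a_2-a_1)\,b\,d(b)}{(b-a_1)(a_2-b)}\,db<0,
$$
which contradicts minimality. The claim follows.

Thus, with $v=|\rho|$, the variable $X_\rho$ is $\pm\sqrt v\,T_\alpha$ or $\sqrt v\,Z$ in law. By (\ref{single}),
$$
D_\eta(\rho)\ge\tilde N\big(v(1-\sqrt\eta)^{-2}\big)-\tilde N(v)-P\{|Z|>\eta^{-1/2}\}.
$$
The right side tends to $0$ as $\eta\downarrow0$, uniformly in $v\le v_1$. Hence $\liminf_{\eta\downarrow0}\min D_\eta\ge0$. It follows that $P\{|X_\sigma|\le1\}\ge M(|\sigma|)$ whenever $1\le|\sigma|\le v_0$, which is Theorem \ref{thm2}.

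\section{Proofs of inequalities (\ref{R1}), (\ref{R2}) and (\ref{R3})}

\subsection{Proof of (\ref{R1})}

Put $y:=\alpha+\sqrt{3\alpha}$ and $\xi:=\sqrt{3/\alpha}$. The probability in (\ref{R1}) is $\pi_\alpha:=\Gamma(\alpha,y)/\Gamma(\alpha)$, where $\Gamma(\alpha,y)=\int_y^\infty t^{\alpha-1}e^{-t}dt$. Define
$$
A:=\frac{y^\alpha e^{-y}}{\sqrt\alpha\,\Gamma(\alpha)}=\frac{e^{-\theta(\alpha)-C(\xi)}}{\sqrt{2\pi}},\qquad C(\xi):=\frac{3[\xi-\ln(1+\xi)]}{\xi^2}=\int_0^1\frac{3t\,dt}{1+\xi t}.
$$
The integral shows that $C$ is convex as a function of $\xi$ and concave as a function of $\alpha$.

\medskip
\noindent{\bf Case 1:} $1\le\alpha\le3$. Since $(1+t/y)^{\alpha-1}\le e^{(\alpha-1)t/y}$, we have $\Gamma(\alpha,y)\le y^\alpha e^{-y}/(y+1-\alpha)$. That is, $\pi_\alpha\le\sqrt3A/(3+\xi)$. Moreover,
$$
C(\xi)+\ln\frac{3+\xi}{\sqrt3}\ge C(\tfrac32)+C'(\tfrac32)(\xi-\tfrac32)+\ln\frac{3+\xi}{\sqrt3},
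$$
where $C(\frac32)\approx0.778279$ and $C'(\frac32)\approx-0.237705$. The right side is concave. It exceeds $1.734$ at $\xi=1$ and $1.728$ at $\xi=\sqrt3$. As $\theta>0$, we get $\pi_\alpha<e^{-1.728}/\sqrt{2\pi}<0.071$.

\medskip
\noindent{\bf Case 2:} $0<\alpha<1$. For $t>0$,
$$
-\frac d{dt}\Big[t^{\alpha-1}e^{-t}\frac{t+1}{t+2-\alpha}\Big]=t^{\alpha-1}e^{-t}\Big[1+\frac{(1-\alpha)(2-\alpha)}{t(t+2-\alpha)^2}\Big]\ge t^{\alpha-1}e^{-t}.
$$
Integrating over $(y,\infty)$ gives
$$
\pi_\alpha\le Af(\sqrt\alpha),\qquad f(u):=\frac{1+\sqrt3u+u^2}{2\sqrt3+5u+\sqrt3u^2}.
$$
The function $f$ is increasing on $[0,\infty)$, with $f(2^{-1/2})<0.347$ and $f(1)<0.367$.

We have $\theta(\frac12)=\frac12(1-\ln2)$ and $\theta'(\frac12)=1-\gamma-\ln2$, where $\gamma$ is Euler's constant. So $\theta(\alpha)+C(\xi)$ is bounded below by
$$
\tfrac12(1-\ln2)+(1-\gamma-\ln2)(\alpha-\tfrac12)+C(\sqrt{3/\alpha}).
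$$
This concave function of $\alpha$ exceeds $0.69$, $0.75$ and $0.74$ at $\alpha=\frac15$, $\frac12$ and $1$, respectively. Hence
$$
\pi_\alpha<\frac{0.347e^{-0.69}}{\sqrt{2\pi}}<0.07\ \text{ on }[\tfrac15,\tfrac12],\qquad\pi_\alpha<\frac{0.367e^{-0.74}}{\sqrt{2\pi}}<0.07\ \text{ on }[\tfrac12,1).
$$

Finally, let $\alpha\le\frac15$ and $u:=\sqrt\alpha$. Then $y<1$ and $\Gamma(1+\alpha)>0.9$. From $u^2\ge0.8u-0.16$ we get $ue^{-y}\le e^{-0.84}/(\sqrt3+0.8)<0.171$. Thus $A=uy^\alpha e^{-y}/\Gamma(1+\alpha)<0.19$, and $\pi_\alpha<0.19\cdot0.347<0.07$.

\subsection{Proof of (\ref{R2})}

We use the classical bound for Mills' ratio,
$$
E\big[e^{-W^2/(2z^2)}\big]=\frac{zP\{Z>z\}}{\varphi(z)}\le\frac{z^2+2}{z^2+3},\qquad z>0.
$$
It holds because $\varphi(z)(z^2+2)/(z^3+3z)$ has derivative $-\varphi(z)[1+6(z^3+3z)^{-2}]$. Put $\lambda:=1+c$ and $z^2:=3(1+\lambda B)^2/(\lambda B^2)$. The expectation in the definition of $\Psi$ equals $E[e^{-W^2/(2z^2)}]/(1+\lambda B)$. Therefore
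\begin{equation}\label{psi}
(1+\lambda B)\Psi(c,B)\ge3\lambda+\frac{\lambda B}{(1+\lambda B)^2+\lambda B^2}.
\end{equation}
In particular, $\Psi+B-2\ge3/(1+B)+B-2>0$. This settles the case $B\ge1$.

Let $0<B<1$. Since $\Psi$ is increasing and concave in $c$, it suffices to check $c=0$ and $c=1$. By (\ref{psi}),
\begin{align*}
(1+B)[\Psi(0,B)+2B-3]&\ge\frac{2B^3(1+2B)}{1+2B+2B^2}>0,\\
(1+2B)[\Psi(1,B)+4B-5]&\ge(1-2B)(1-4B)+\frac2{B^{-1}+4+6B}.
\end{align*}
The product $(1-2B)(1-4B)$ is at least $-\frac18$, and it is negative only for $\frac14<B<\frac12$. On that interval the last fraction exceeds $\frac2{11}$. So the second expression is positive too, and (\ref{R2}) follows.

\subsection{Proof of (\ref{R3})}

We use the notation $a,L,F,U,J$ of Section 3.3. Put $\kappa:=v^{-1/2}$, $z:=\kappa^2$ and $z_0:=\kappa_0^2<0.288$.

\medskip
\noindent{\bf Case 1:} $v\ge v_0$. If $\alpha\le z$, then $T_\alpha\ge-\kappa$. By \cite[Theorem 1.1]{SHS1}, $P\{T_\alpha\le0\}>\frac12$. Since $N(v)\le M(v_0)<\frac12$, inequality (\ref{R3}) holds.

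Let $\alpha>z$ and $0\le x\le\kappa$. Comparing derivatives shows that $U(x)\ge\operatorname{artanh}[a(x-x^3/3)]$. By (\ref{F}),
$$
(\ln F)'=U'\,(ax+\tanh U)\ge\frac{a^2J'(x)}{1-a^2x^2}\ge(a^2+a^4x^2)J'(x),
$$
where $J'(x)=(1-x^2)(2x-x^3/3)\ge0$. Since $\theta(\alpha)<a^2/12$, it follows that
$$
\ln F(x)>a^2J(x)+a^4\Big(\frac{x^4}2-\frac{7x^6}{18}\Big).
$$
Set $m(z):=\kappa\varphi(\kappa)/M(v)$. We apply Jensen's inequality to the probability density $2\varphi/M(v)$ on $[0,\kappa]$. Using (\ref{J}) for the first term and $\varphi(x)\ge\varphi(\kappa)$ for the second, we get
\begin{equation}\label{jensen}
\ln\frac{P\{|T_\alpha|\le\kappa\}}{M(v)}>m(z)\Big[\frac{11z-2z^2-3}{18}\,a^2+z^2\Big(\frac15-\frac z9\Big)a^4\Big].
\end{equation}
Here $1/(2m(z))=\sum_{n\ge0}z^n/(2n+1)!!$. This series lies between $1$ and $(1-z/3)^{-1}$, and its derivative is at most half its value. Hence
$$
m\le\tfrac12,\qquad-\tfrac14\le m'\le0,\qquad m_0:=m(z_0)>0.45.
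$$

Let $j:=v/v_0-1$. Then $z_0-z=jz$ and $2z^2-11z+3=jz(3/z_0-2z)$. Minimizing over $a^2$, we see that the bracket in (\ref{jensen}) is at least
$$
-j^2\cdot\frac{5(3/z_0-2z)^2}{1296(1-5z/9)}.
$$
The fraction is convex on $[0,z_0]$, and its endpoint values are less than $0.42$ and $0.45$. Thus
$$
P\{|T_\alpha|\le\kappa\}>M(v)e^{-0.23j^2}.
$$

It remains to compare this bound with $N(v)=M(v_0)(1-m_0j)$, and we may assume $m_0j<1$. Using $m(z)\le m_0+z_0j/4$ and $(1-m_0j)(1+j)\le(1+m_0)^2/(4m_0)$, we find
$$
\frac d{dj}\ln\frac{M(v)}{N(v)}=\frac{m_0}{1-m_0j}-\frac{m(z)}{1+j}\ge\Big(\frac{4m_0^2}{1+m_0}-\frac{z_0}4\Big)j\ge0.46j.
$$
So $M(v)e^{-0.23j^2}\ge N(v)$, and (\ref{R3}) holds in this case.

\medskip
\noindent{\bf Case 2:} $1/3\le v<v_0$. Define
$$
\Delta(\kappa):=P\{|T_\alpha|\le\kappa\}-P\{|Z|\le\kappa\}=2\int_0^\kappa(F-1)\varphi\,dx.
$$
We have $\Delta(0)=\Delta(\infty)=0$. Also, $\Delta(\kappa_0)>0$ by Case 1, and $\Delta(\sqrt3)>0$ by Section 3.1. If $\Delta(\kappa)\le0$ for some $\kappa\in(\kappa_0,\sqrt3)$, then $F-1$ takes the signs $+,-,+,-$, in this order, on $(0,\infty)$. We show that this is impossible.

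For $x\ne1/a$,
$$
2F'(x)=a(x^2-1)\Big[\frac{L(x)}{1+ax}-\frac{L(-x)}{1-ax}\Big],
$$
where the second fraction vanishes for $x>1/a$. On $[0,1/a)$, the logarithm of the ratio of the two fractions starts at $0$ and has derivative $2a(x^2-2)/(1-a^2x^2)$. So the bracket changes sign exactly once on $(0,\infty)$, from negative to positive, at a point $x_*$. The function $F$ is continuous, except that for $\alpha\le1$ it drops at $x_*=1/a$. Therefore $F$ first increases, then decreases between $1$ and $x_*$, and then increases. This excludes the sign pattern above and completes the proof of (\ref{R3}).

\end{document}
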